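# Entangled Pulses Do Not Improve the Fidelity of Weakly Scattering Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The supremum $F$ of the squared, weighted 2-norm of a cross ambiguity function is the optimal gain of a doubly dispersive channel, and also the maximal pure state fidelity of a bosonic noise channel. It is shown that $F$ is multiplicative under tensor products with every other channel as soon as $F\ge(\sqrt5-1)/2$. This holds for all mixtures of unitaries in all dimensions. It covers uniform scattering on any rectangle or ellipse of area at most one. The constant cannot be lowered below $1/2$. For general unital channels the threshold $0.781$ suffices, and none below $2/3$ does. Thresholds depending only on $r$ are obtained for weighted $r$-norms of ambiguity functions with $r\ge2$. Finally, for the maximal output $p$-norm of mixtures of unitaries, $1<p\le\infty$, a dimension-free threshold exists if and only if $p\ge 2$.

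## I. Introduction

For $x=(x_1,x_2)\in\mathbb R^{2d}$ let $(S_xf)(t)=e^{2\pi i x_2\cdot t}f(t-x_1)$ be the time–frequency shift on $L^2(\mathbb R^d)$. The cross ambiguity function is $A_{g\gamma}(x)=\langle g,S_x\gamma\rangle$, where inner products are linear in the second argument. Given a probability measure $C$ on phase space, put
$$N_r(C)=\sup_{\|g\|=\|\gamma\|=1}\int|A_{g\gamma}(x)|^r\,dC(x).$$
The number $N_2(C)$ is the best mean gain of a transmit pulse $\gamma$ and a receive filter $g$ in a wide-sense stationary uncorrelated scattering (WSSUS) channel [1], [2]. It is also the maximal pure state fidelity of the bosonic channel
$$\Phi_C(X)=\int S_xXS_x^*\,dC(x).$$

Jung [1] bounded $N_r(C)$ by means of Lieb's inequality [3] and found the exact value of $N_2$ for Gaussian weights. For $g=\gamma$, maximizers exist on sets of finite measure [4], and for $r=2$ they are Gaussian on centered balls [5]. For most weights, including the rectangle used in mobile communications, no formula is known.

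These results concern a single channel. When two channels are used together, the pulses need not be tensor products, that is, they may be entangled. So $N_2(C)$ is the true performance limit per use only if entanglement brings no gain. This is guaranteed by
$$N_2(C\otimes C')=N_2(C)\,N_2(C')\qquad\text{for all }C'.\tag{1}$$

Equation (1) is an instance of the multiplicativity problem of Amosov, Holevo and Werner [6]. Multiplicativity fails for general channels [7]–[9]. The known positive results rely on special structure. They include unital qubit, depolarizing and entanglement breaking channels [10], entrywise positive maps [11], certain Weyl-covariant channels [12], and products of gauge-covariant Gaussian channels [13]. Without such structure there are bounds on the possible gain in capacity [14], [15], and a statement about local optima [16].

This article shows that weakness of the noise alone implies exact multiplicativity. No knowledge of the optimal pulses is needed, and they do not even have to exist. The condition is explicit and involves neither the dimension nor the second channel. To my knowledge no criterion of this type was known.

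The proof compares each shift with one well-chosen unitary. Two unitaries can be analyzed with a single spectral measure, which makes this comparison classical. Working at a unitary where a map attains its norm is an idea from Haagerup's work on the noncommutative Grothendieck inequality [17].

## II. Main Results

The main theorem treats the fidelity. It is followed by its application to underspread scattering and by a counterexample for strong scattering. Then other exponents are considered, and finally general unital channels. All Hilbert spaces are separable, $\Pi_\gamma$ is the projector onto $\gamma$, and $\mathcal S_p$ is the Schatten class.

**Definition 1.** A *channel* is a map $\Psi(X)=\sum_jL_jXL_j^*$ with $\sum_jL_j^*L_j=1$. It is *unital* if its input and output spaces agree and $\sum_jL_jL_j^*=1$. A channel is *mixed unitary* if it has the form $\Phi(X)=\int U_xXU_x^*\,dC(x)$, with a probability measure $C$ and a measurable family of unitaries. For $1<p\le\infty$ let
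$$\nu_p(\Phi)=\sup_{\|\gamma\|=1}\|\Phi(\Pi_\gamma)\|_p,\qquad F(\Phi)=\nu_\infty(\Phi).$$
The channel $\Phi$ is called *$p$-multiplicative* if $\nu_p(\Phi\otimes\Psi)=\nu_p(\Phi)\nu_p(\Psi)$ for every channel $\Psi$.

Thus $F(\Phi_C)=N_2(C)$. Product inputs always give the inequality "$\ge$". By density, the reverse inequality has to be checked only on vectors of finite Schmidt rank. The second channel will enter through the following object.

**Definition 2.** Let $g=\sum_ia_i\otimes u_i\in H\otimes H_1$ and $\gamma=\sum_jb_j\otimes v_j\in H\otimes H_2$ be unit vectors, given by finite sums. Let $\beta$ be a sesquilinear map from $H_1\times H_2$ into a Banach space $\mathcal X$, with $\|\beta(u,v)\|\le\|u\|\|v\|$. The *response* is the linear map
$$B(M)=\sum_{i,j}\langle a_i,Mb_j\rangle\,\beta(u_i,v_j),$$
defined on the bounded operators $M$ on $H$.

Below, $M\gamma$ stands for $(M\otimes1)\gamma$.

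**Lemma 3.** *Every response satisfies $\|B\|\le1$ and has the following properties.*

*(a) Let $W$ be a contraction and $Z$ a bounded normal operator on $H$, with spectral measure $E$. Put $\mu=\frac12\big(\|E(\cdot)\gamma\|^2+\|E(\cdot)W^*g\|^2\big)$. There is an $\mathcal X$-valued function $v$ with $\|v\|\le1$ such that*
$$B(Wh(Z))=\int h(z)v(z)\,d\mu(z)$$
*for all bounded Borel functions $h$. If $W$ is unitary, $\mu$ is a probability measure.*

*(b) Let $\ell=\eta\circ B$ with $\eta\in\mathcal X^*$. There is a unitary $W$ such that $\ell(W\,\cdot)$ is a positive functional and $\ell(W)=\|\ell\|$. In particular, $B$ attains its norm at a unitary. Moreover, for $r\ge1$,*
$$\int|\ell(U_x)|^r dC\le\|\ell\|^r\sup_{\|u\|=\|u'\|=1}\int|\langle u,U_xu'\rangle|^r dC.\tag{2}$$

*Proof.* Expand $Pg=\sum_ke_k\otimes g_k$ and $Q\gamma=\sum_ke_k\otimes\gamma_k$ in an orthonormal basis of $H$. Then $B(P^*Q)=\sum_k\beta(g_k,\gamma_k)$, so
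$$\|B(P^*Q)\|\le\|Pg\|\,\|Q\gamma\|.\tag{3}$$
This gives $\|B\|\le1$. With $P=E(\cdot)W^*$ and $Q=E(\cdot)$ it gives $\|B(WE(\cdot))\|\le\mu(\cdot)$. The range of $B$ is finite dimensional, so (a) follows from the Radon–Nikodym theorem.

The functional $\ell$ is represented by an operator of finite rank. Its singular value decomposition reads $\ell(M)=\sum_jt_j\langle u_j,Mu_j'\rangle$, with finite orthonormal systems and $\sum_jt_j=\|\ell\|$. Any unitary with $Wu_j'=u_j$ has the stated properties, and (2) is Minkowski's inequality. Since $B$ has finite rank, some $\eta$ of norm one satisfies $\|\eta\circ B\|=\|B\|$. ∎

The main theorem can now be stated. Let $F_0=(\sqrt5-1)/2=0.6180\ldots$

**Theorem 4.** *Let $\Phi$ be mixed unitary and $F=F(\Phi)$. Then*
$$F(\Phi\otimes\Psi)=F(\Phi)F(\Psi)\qquad\text{for every channel }\Psi$$
*in each of the following cases:*

*(i) $F\ge F_0$;*

*(ii) $C$ has an atom of mass $q\ge1-F$, as happens for any atom of mass $q\ge1/2$.*

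*If $F>F_0$ and the input $\gamma$ attains $F(\Phi\otimes\Psi)$, then every Schmidt vector of $\gamma$ in the first factor is an optimal input for $\Phi$.*

*Proof.* Let $L_j$ be Kraus operators of $\Psi$. Take $\mathcal X=\ell^2$ and $\beta(u,v)=F(\Psi)^{-1/2}(\langle u,L_jv\rangle)_j$. Then
$$\langle g,(\Phi\otimes\Psi)(\Pi_\gamma)g\rangle=F(\Psi)\,G,\qquad G=\int\|B(U_x)\|^2\,dC(x).$$
It will be shown that $G\le F$ for every response with values in a Hilbert space.

Let $W$ and $U$ be unitaries. Lemma 3(a) with $Z=W^*U$ gives $B(W)=\int v\,d\mu$ and $B(U)=\int zv\,d\mu$, where $|z|=1$. With $k=\int z\,d\mu$ this yields
$$B(U)-kB(W)=\int(z-k)\big(v-B(W)\big)\,d\mu.\tag{4}$$
By the Cauchy–Schwarz inequality,
$$\|B(U)-kB(W)\|^2\le(1-|k|^2)\big(1-\|B(W)\|^2\big).$$
Expand both sides and put $c=\langle B(W),B(U)\rangle$. The result is
$$\|B(U)\|^2+\|B(W)\|^2\le1+2\operatorname{Re}(\bar kc)-|k|^2\le1+|\langle B(W),B(U)\rangle|^2.\tag{5}$$

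*Case (i).* Let $s=\|B\|^2$ and choose $W$ with $\|B(W)\|^2=s$. The functional $\langle B(W),B(\cdot)\rangle$ has norm $s$. Integrating (5) over $U=U_x$ and using (2) gives
$$G+s\le1+Fs^2,\qquad G\le s\le1.\tag{6}$$
Suppose that $G>F$. Then $F(1-s^2)<1-s$, hence $s<1$ and $F(1+s)<1$. Since $s\ge G>F$, it follows that $F(1+F)<1$. This means $F<F_0$.

*Case (ii).* Let $U_0$ be the unitary of mass $q$, and choose a unit vector $\eta$ with $B(U_0)\in\mathbb C\eta$. Denote components orthogonal to $\eta$ by $\perp$. Let $\ell=\langle\eta,B(\cdot)\rangle$ and $y=\|\ell\|$, and take $W$ from Lemma 3(b). For any unitary $U$, the function $v$ above satisfies $\int\langle\eta,v\rangle d\mu=y$. Therefore
$$\|B(U)^\perp\|^2\le\int\|v^\perp\|^2d\mu\le1-\int|\langle\eta,v\rangle|^2d\mu\le1-y^2.$$
As $B(U_0)^\perp=0$, (2) gives $G\le Fy^2+(1-q)(1-y^2)\le F$. The remark on $q\ge1/2$ follows from $F\ge q$.

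*Equality.* For arbitrary unit vectors $g,\gamma$ put $B(M)=F(\Psi)^{-1/2}(\langle g,(M\otimes L_j)\gamma\rangle)_j$. By (3) this map is a norm limit of responses, so (5) and (6) remain true. If $G=F>F_0$, then (6) forces $s=1$.

Choose unitaries $W_n$ with $\|B(W_n)\|\to1$. By (5), the squared distance of any $B(U)$ from the line $\mathbb CB(W_n)$ is at most $1-\|B(W_n)\|^2$. Hence $B$ has rank one:
$$B(M)=\langle g,(M\otimes L)\gamma\rangle\,\eta,$$
where $\eta$ is a unit vector and $L=F(\Psi)^{-1/2}\sum_j\bar\eta_jL_j$ is a contraction. This normal functional has norm one, so it takes the value one at some contraction $W$. Thus $g=(W\otimes L)\gamma$ and $(1\otimes L^*L)\gamma=\gamma$. It follows that $B(M)=\sum_jt_j\langle W\gamma_j,M\gamma_j\rangle\eta$, where $\gamma_j$ are the Schmidt vectors and $t_j>0$ their weights. Since $\sum_jt_j=1$ and $G=F$, Minkowski's inequality shows that each pair $(W\gamma_j,\gamma_j)$ is optimal. ∎

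In particular, if $F>F_0$ and no two optimal inputs of $\Phi$ are orthogonal, then every optimal input of $\Phi\otimes\Psi$ is a product.

The constant $F_0$ is small enough to include the whole underspread range of the standard scattering models.

**Corollary 5.** *Let $C$ be a probability measure on $\mathbb R^2$. Then $\Phi_C$ is $\infty$-multiplicative, and so (1) holds, in each of the following cases:*

*(a) $C$ is uniform on a parallelogram or an ellipse of area at most $1$;*

*(b) the covariance matrix $\Sigma$ of $C$ satisfies $\sqrt{\det\Sigma}\le0.075$, which includes every $C$ supported in a rectangle of area at most $0.3$;*

*(c) one path carries at least half of the scattered power.*

*Proof.* Shifting $\gamma$ and applying metaplectic operators shows that $N_2$ is invariant under affine maps of determinant one. The standard Gaussian gives $N_2(C)\ge\int e^{-\pi|x|^2}dC$.

In (a) the set may therefore be taken to be a centered square or disc, and the bound is smallest for area one. For the disc it equals $1-e^{-1}>0.63$. For the square it is
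$$\Big(\int_{-1/2}^{1/2}e^{-\pi t^2}dt\Big)^2\ge\Big(1-\frac\pi{12}+\frac{\pi^2}{160}-\frac{\pi^3}{2688}\Big)^2>0.62.$$
In (b), Jensen's inequality and optimization over the affine maps give $N_2(C)\ge e^{-2\pi\sqrt{\det\Sigma}}>0.62$. For support in a rectangle, $\sqrt{\det\Sigma}$ is at most a quarter of the area. Case (c) is Theorem 4(ii). ∎

*Example.* Let $C$ be uniform on $[0,\tau_d]\times[-B_d,B_d]$, as in [1], with $2B_d\tau_d\le1$. By induction, $N_2(C^{\otimes n})=N_2(C)^n$ for every $n$. Thus the $n$-dimensional pulse design problem has the same optimum as the restricted problem with product pulses.

Some condition on the scattering is necessary, and the value $1/2$ in (c) is optimal. The example uses anticommuting operators, which are also the extremal objects in [18].

**Theorem 6.** *For each $0<q<1/2$ there are finitely supported probability measures $C,C'$ on $\mathbb R^2$ such that $C$ has an atom of mass $q$, hence $N_2(C)\ge q$, and*
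$$N_2(C\otimes C')>N_2(C)N_2(C').$$

*Proof.* Let $p_1=q$ and $p_2=\dots=p_n=(1-q)/(n-1)$, with $n$ so large that $p_2\le p_1$ and $p_1+p_2<1/2$. Choose $\xi_1,\dots,\xi_n\in\mathbb R^2$ such that the numbers $\det(\xi_j,\xi_k)$, $j<k$, are rationally independent. Almost every choice has this property. By Kronecker's theorem there are $t_m>0$ such that all $t_m\det(\xi_j,\xi_k)$, $j<k$, tend to $1/2$ modulo one. Put $x_j=\sqrt{t_m}\,\xi_j$.

In the $C^*$-algebra of bounded operator sequences modulo null sequences, the $S_{x_j}$ define anticommuting unitaries. Their squares commute with all of them. In an irreducible representation of the algebra they generate, they are therefore anticommuting self-adjoint unitaries $\Gamma_j$, up to phases. For these,
$$\Big\|\sum_ja_j\Gamma_j\Big\|\le|\operatorname{Re}a|+|\operatorname{Im}a|\le\sqrt2\,|a|.$$
Consequently $\sum_j|A_{g\gamma}(x_j)|^2\le2+o(1)$ as $m\to\infty$, uniformly over unit vectors $g,\gamma$.

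Let $C=\sum_jp_j\delta_{x_j}$. Let $C'$ be uniform on the points $x_j'$ obtained by reversing the sign of the frequency, so that $S_{x_j'}=\overline{S_{x_j}}$. Since $|A_{g\gamma}|\le1$,
$$N_2(C)\le p_1+p_2+o(1),\qquad N_2(C')\le 2/n+o(1).$$
For large $m$ the product of these numbers is below $1/n$.

Now identify $L^2(\mathbb R^2)$ with the Hilbert–Schmidt operators on $L^2(\mathbb R)$. Then $S_x\otimes\overline{S_x}$ acts as $X\mapsto S_xXS_x^*$, which translates the Weyl symbol of $X$ by $x$. Let $g=\gamma$ have an increasingly wide Gaussian symbol. Then $A_{\gamma\gamma}(x_j,x_j')\to1$ for all $j$. Hence $N_2(C\otimes C')\ge\sum_jp_j/n=1/n$. ∎

Other exponents are treated next. Orthogonality is replaced by a two-sided estimate for the Taylor remainder of the norm. In the following two lemmas and two theorems, constants $c$ and those implied by $\asymp$ depend only on the exponent. The symbol $\operatorname{Tr}$ denotes the integral on $L^p$ and the trace on $\mathcal S_p$.

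Three known facts about positive operators $X,Y$ and $\Delta=Y-X$ are used, for $p>2$:

- the Clarkson–McCarthy inequality $\|\frac{X+Y}2\|_p^p+\|\frac\Delta2\|_p^p\le\frac12(\|X\|_p^p+\|Y\|_p^p)$ [19];
- the Birman–Koplienko–Solomyak inequality $\|Y^\theta-X^\theta\|_{p/\theta}\le\|\Delta\|_p^\theta$ for $0<\theta\le1$ (see [20]);
- complex interpolation of Schatten classes.

**Lemma 7.** *Let $2<p<\infty$. Let $X,Y$ be either complex functions in $L^p$ or positive operators in $\mathcal S_p$, and let $\Delta=Y-X$. Put*
$$D(Y,X)=\|Y\|_p^p-\|X\|_p^p-p\operatorname{Re}\operatorname{Tr}\big(X^*|X|^{p-2}\Delta\big),$$
$$Q_X(\Delta)=\big\||X|^{p/2-1}\Delta\big\|_2^2+\|\Delta\|_p^p.$$
*Then $D(Y,X)\asymp Q_X(\Delta)$.*

*Proof.* The Hessian of $|z|^p$ on $\mathbb C$ is comparable to $|z|^{p-2}$. By homogeneity and compactness, $\int_0^1(1-t)|x+t\delta|^{p-2}dt\asymp|x|^{p-2}+|\delta|^{p-2}$. Taylor's formula therefore proves the claim for numbers, and hence for functions.

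For operators, take orthonormal eigenbases $Xe_i=x_ie_i$ and $Yf_j=y_jf_j$. Then
$$D(Y,X)=\sum_{i,j}|\langle e_i,f_j\rangle|^2D(y_j,x_i),\qquad\langle e_i,\Delta f_j\rangle=(y_j-x_i)\langle e_i,f_j\rangle.$$
With $a=p/2-1$, the scalar case gives
$$D(Y,X)\asymp\|X^a\Delta\|_2^2+\|Y^a\Delta\|_2^2.$$
The Clarkson–McCarthy inequality gives $D(Y,X)\ge2D(\frac{X+Y}2,X)+2^{1-p}\|\Delta\|_p^p$. Since $D\ge0$, the lower bound follows.

For the upper bound normalize $Q_X(\Delta)=1$. Interpolation for $z\mapsto X^z\Delta$ gives $\|X^t\Delta\|_{p/(t+1)}\le1$ for $0\le t\le a$. Write $a=m+\theta$ with an integer $m\ge0$ and $0<\theta\le1$. For $0\le j\le m$,
$$Y^{\theta+j}\Delta=X^{\theta+j}\Delta+(Y^\theta-X^\theta)X^j\Delta+\sum_{i=0}^{j-1}(Y^{\theta+i}\Delta)(X^{j-1-i}\Delta).$$
Hölder's inequality, the Birman–Koplienko–Solomyak inequality and induction on $j$ give $\|Y^{\theta+j}\Delta\|_{p/(\theta+j+1)}\le c$. For $j=m$ this is $\|Y^a\Delta\|_2\le c$. ∎

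**Lemma 8.** *Let $2<p<\infty$. Let either $B$ be a response with values in $L^p$ and $W$ a unitary, or $B$ be a positivity preserving response with values in $\mathcal S_p$ and $W=1$. Suppose that $b=B(W)\ne0$, and put*
$$s=\|b\|_p^p,\qquad\tau(M)=s^{-1}\operatorname{Tr}\big(b^*|b|^{p-2}B(M)\big),\qquad\Delta(M)=B(M)-\tau(M)b.$$
*Then for every unitary $U$,*
$$Q_b(\Delta(U))\le c\,(1-s)\Big(1-\|B(U)\|_p^p+(1-s)^{1/p}\Big).$$

*Proof.* Take $\mu,v,k$ as in (4). In the second case $v\ge0$ almost everywhere. Since $\int v\,d\mu=b$, Lemma 7 gives
$$\int Q_b(v-b)\,d\mu\le c\int D(v,b)\,d\mu=c\Big(\int\|v\|_p^p\,d\mu-s\Big)\le c(1-s).$$
Let $R=B(U)-kb$. Apply the Cauchy–Schwarz inequality to (4) in each of the two seminorms that make up $Q_b$. Since $p\ge2$, this yields
$$Q_b(R)\le c(1-|k|^2)(1-s).\tag{7}$$

The map $X\mapsto X-s^{-1}\operatorname{Tr}(b^*|b|^{p-2}X)\,b$ sends $R$ to $\Delta(U)$. It is an orthogonal projection for the first seminorm and has norm at most $2$ for the second. So $Q_b(\Delta(U))\le2^pQ_b(R)$.

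Finally, (7) implies $\|B(U)\|_p^p\le\|B(U)\|_p\le|k|+c(1-s)^{1/p}$. This bounds $1-|k|^2\le2(1-|k|)$ as required. ∎

The first consequence is that the sharp constants in the weighted inequalities of [1] tensorize when $r\ge2$ and the scattering is weak.

**Theorem 9.** *For $2\le r<\infty$ there is $\theta_r<1$, depending only on $r$, with the following property. If $C$ is a probability measure on $\mathbb R^{2d}$ with $N_r(C)\ge\theta_r$, then*
$$N_r(C\otimes C')=N_r(C)N_r(C')$$
*for every probability measure $C'$ on any $\mathbb R^{2d'}$.*

*Proof.* The case $r=2$ is Theorem 4, so let $r>2$. Take $\mathcal X=L^r(C')$ and $\beta(u,v)=N_r(C')^{-1/r}A_{uv}$. It has to be shown that $G=\int\|B(S_x)\|_r^r\,dC$ is at most $N=N_r(C)$. One may assume $B\ne0$.

Apply Lemma 8 with a unitary $W$ at which $B$ attains its norm. Then $\|\tau\|=1$ and $G\le s\le1$. Use Lemma 7 with $X=\tau(S_x)b$ and $Y=B(S_x)$. The linear term vanishes by the definition of $\tau$, and $Q_X\le Q_b$. Hence
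$$\|B(S_x)\|_r^r\le s|\tau(S_x)|^r+c\,Q_b(\Delta(S_x)).$$
Integration, (2) and Lemma 8 give
$$G\le Ns+c(1-s)(1-G)^{1/r}.\tag{8}$$
Choose $\theta_r<1$ with $c(1-\theta_r)^{1/r}\le\theta_r$. If $G>N\ge\theta_r$, the right side of (8) is at most $N$, a contradiction. ∎

For $d=1$, the proof of Corollary 5 gives $N_r(C)\ge e^{-r\pi\sqrt{\det\Sigma}}$. The hypothesis therefore holds below a spread which depends on $r$ alone.

The same method applies to the output $p$-norms, or equivalently to the minimal output Rényi entropies.

**Theorem 10.** *For $2\le p<\infty$ there is $\theta_p'<1$, depending only on $p$, such that every mixed unitary channel with $\nu_p(\Phi)^p\ge\theta_p'$ is $p$-multiplicative. One may take $\theta_2'=F_0$.*

*Proof.* Take $g=\gamma$, $\mathcal X=\mathcal S_p(\ell^2)$ and $\beta(u,v)=\nu_p(\Psi)^{-1}[\langle L_iu,L_jv\rangle]_{i,j}$. The matrix in brackets is $Z_u^*Z_v$, where $Z_ve_j=L_jv$. For unit $v$ one has $Z_vZ_v^*=\Psi(\Pi_v)$, so Hölder's inequality gives $\|\beta(u,v)\|_p\le\|u\|\|v\|$. The response $B$ preserves positivity.

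Let $\Omega$ be the operator on $L^2(C;\ell^2)$ with kernel $B(U_x^*U_y)$. As a Gram operator, it has the same nonzero eigenvalues as $(\Phi\otimes\Psi)(\Pi_\gamma)/\nu_p(\Psi)$. The claim is thus that $G=\|\Omega\|_p^p$ is at most $N=\nu_p(\Phi)^p$.

For $p=2$ one has $G=\iint\|B(U_x^*U_y)\|_2^2\,dC\,dC$. The mixture of the unitaries $U_x^*U_y$ has fidelity $\sup_{u,v}\operatorname{Tr}\Phi(\Pi_u)\Phi(\Pi_v)=N$. The proof of Theorem 4(i) applies to this mixture.

Let $p>2$ and use the notation of Lemma 8. The operator $b=B(1)$ has the nonzero eigenvalues of $(\mathrm{id}\otimes\Psi)(\Pi_\gamma)/\nu_p(\Psi)$. A mixture of unitaries contracts $\mathcal S_p$, so $G\le s$. Interpolation between the exponents $2$ and $\infty$ gives, for any operator $K$ with an $\mathcal S_p$-valued kernel,
$$\|K\|_p^p\le\iint\|K(x,y)\|_p^p\,dC\,dC.\tag{9}$$

The functional $\tau$ is a normal state. Let $T$ be the operator on $L^2(C)$ with kernel $\tau(U_x^*U_y)$. It is a mixture of Gram operators of pure inputs. Hence $0\le T\le1$ and $\|T\|_p^p\le N$.

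The difference $K=\Omega-T\otimes b$ has kernel $\Delta(U_x^*U_y)$. Since $\operatorname{Tr}(b^{p-1}\Delta(M))=0$ for all $M$, one has $\operatorname{Tr}((T\otimes b)^{p-1}K)=0$. Lemma 7, the bound $T\le1$ and (9) now give
$$G\le Ns+c\iint Q_b\big(\Delta(U_x^*U_y)\big)\,dC\,dC.$$
By (9), $\iint(1-\|B(U_x^*U_y)\|_p^p)\,dC\,dC\le1-G$. Lemma 8 therefore yields (8) with $r=p$, and the proof ends as before. ∎

The restriction $p\ge2$ is sharp. The counterexample rests on the following known result. It combines Haagerup's inequality [21], which gives the constant $3$ for free unitaries, with the strong convergence of Haar unitaries [22]. Its use for additivity questions is due to Collins [23].

**Theorem 11** (Haagerup; Collins and Male). *For every $n$ there are unitaries $V_1,\dots,V_n$ on some $\mathbb C^m$ such that*
$$\Big\|\sum_{j\ne k}a_{jk}V_j^*V_k\Big\|\le4\Big(\sum_{j\ne k}|a_{jk}|^2\Big)^{1/2}\qquad\text{for all }(a_{jk}).$$

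As in [8], these unitaries will be paired with their complex conjugates. The additional step is to dilute the second channel by a parameter $\delta$. Entanglement then costs an amount of order $\delta^2$ and gains an amount of order $\delta^p$.

**Theorem 12.** *Let $1<p<2$. For every sufficiently small $\varepsilon>0$ there is a finite-dimensional mixed unitary channel which applies the identity with probability $1-2\varepsilon$ and is not $p$-multiplicative.*

*Proof.* Assume $(2\varepsilon)^{p-1}\le1/4$, so that $\varepsilon\le1/8$, and let $n\ge20$. Theorem 11 has two consequences. First, $\|\sum_ja_jV_j\|^2\le5|a|^2$, that is,
$$\sum_j|\langle u,V_jv\rangle|^2\le5\|u\|^2\|v\|^2.\tag{10}$$
Second, for each density matrix $\rho$ the matrix $[\operatorname{Tr}\rho V_j^*V_k]$ equals $1+M$, with $\operatorname{Tr}M=0$ and $\|M\|_2\le4$. Since $(1+t)^p\le1+pt+t^2$ for $t\ge-1$,
$$\operatorname{Tr}(1+\delta M)^p\le n+16\delta^2\qquad(0\le\delta\le1).\tag{11}$$

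*The first channel.* Let $\sigma_1,\sigma_3$ be the Pauli matrices. On $\mathbb C^2\otimes\mathbb C^m$, let $\Phi$ apply the identity with probability $1-2\varepsilon$, the unitary $\sigma_3\otimes1$ with probability $\varepsilon$, and each $\sigma_1\otimes V_j$ with probability $\varepsilon/n$. It is claimed that
$$\nu_p(\Phi)^p\le(1-\varepsilon)^p+(\varepsilon/n)^p(n+16).\tag{12}$$

Take a unit input $e_0\otimes\psi_0+e_1\otimes\psi_1$ and put $w=\|\psi_0\|^2\|\psi_1\|^2$. Write the output as $R_0+R_1$, where $R_0$ comes from the first two unitaries. Then $R_0=\lambda_1\Pi_{\phi_1}+\lambda_2\Pi_{\phi_2}$ with orthonormal $\phi_1,\phi_2$ and
$$\lambda_1+\lambda_2=1-\varepsilon,\qquad\lambda_2\le\varepsilon,\qquad\lambda_1\lambda_2=4\varepsilon(1-2\varepsilon)w\ge2\varepsilon w.$$
By (11), $\operatorname{Tr}R_1^p\le(\varepsilon/n)^p(n+16)$. By (10), $\operatorname{Tr}R_0R_1\le20\varepsilon w/n$, and so $\langle\phi_1,R_1\phi_1\rangle\le10\lambda_2/n\le\lambda_2/2$.

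For $R\ge0$, a unit vector $\phi$ and $a=\langle\phi,R\phi\rangle$, one has
$$\operatorname{Tr}(R+t\Pi_\phi)^p-\operatorname{Tr}R^p\le(a+t)^p-a^p.$$
This follows by differentiating in $t$ and applying Jensen's inequality to the concave function $x^{p-1}$. Hence adding $\lambda_2\Pi_{\phi_2}$ to $R_1$ raises the trace of the $p$-th power by at most $p\lambda_2(2\varepsilon)^{p-1}\le p\lambda_2/4$. Adding $\lambda_1\Pi_{\phi_1}$ then raises it by at most $(1-\varepsilon-\lambda_2/2)^p\le(1-\varepsilon)^p-p\lambda_2/4$. This proves (12).

*The second channel.* Let $f_0,\dots,f_n$ be an orthonormal basis of $\mathbb C^{n+1}$, and let $\Psi$ have the Kraus operators
$$L_ju=n^{-1/2}\big(\sqrt\delta\,f_0\otimes\overline{V_j}u+\sqrt{1-\delta}\,f_j\otimes u\big),\qquad1\le j\le n.$$
Its Gram matrices have the form $(1+\delta M)/n$, so (11) gives
$$n^{p-1}\nu_p(\Psi)^p\le1+16\delta^2/n.\tag{13}$$

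*The joint input.* Let $\chi\in\mathbb C^m\otimes\mathbb C^m$ be the maximally entangled unit vector fixed by all $V\otimes\overline V$. The input $e_0\otimes\chi$ produces the output $(1-\varepsilon)\Pi_{e_0}\otimes\omega_0+\varepsilon\Pi_{e_1}\otimes\omega_1$. Here $\omega_0$ and $\omega_1$ are density matrices of rank at most $n$ and $n^2$, respectively. Thus $\operatorname{Tr}\omega_0^p\ge n^{1-p}$.

Testing $\omega_1$ on $\chi$ in the $f_0$ component shows that its largest eigenvalue $\kappa$ is at least $\delta/n$. By convexity,
$$\operatorname{Tr}\omega_1^p\ge\kappa^p+(1-\kappa)^pn^{2-2p}\ge\kappa^p+(1-p\kappa)n^{2-2p}.$$
The last expression increases for $\kappa\ge n^{-2}$. For $n\ge1/\delta$ it follows, using (12), that
$$\begin{aligned}n^{p-1}\nu_p(\Phi\otimes\Psi)^p&\ge(1-\varepsilon)^p+\varepsilon^p\big(n^{1-p}+\delta^p/n-2n^{-p}\big)\\&\ge\nu_p(\Phi)^p+\varepsilon^p\delta^p/n-18n^{-p}.\end{aligned}$$
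On the other hand, (13) gives $n^{p-1}\nu_p(\Phi)^p\nu_p(\Psi)^p\le\nu_p(\Phi)^p+16\delta^2/n$. Since $p<2$, one can fix $\delta>0$ with $\varepsilon^p\delta^p>16\delta^2$. Since $p>1$, multiplicativity then fails for large $n$. ∎

For the fidelity, the channel does not have to be a mixture of unitaries. The threshold then necessarily exceeds $F_0$.

**Theorem 13.** *Every unital channel with $F(\Phi)\ge(\sqrt{17}-1)/4=0.7807\ldots$ is $\infty$-multiplicative. The constant cannot be replaced by any number below $2/3$.*

*Proof.* Let $F=F(\Phi)$, let $K_j$ be Kraus operators of $\Phi$, and take $B$ as in Theorem 4. It has to be shown that $G=\sum_j\|B(K_j)\|^2\le F$. Suppose that $G>F$.

By the singular value decomposition, the Kraus operators can be chosen such that $B(K_j)=s_j\eta_j$ for finitely many $j$, with $s_j>0$ and orthonormal $\eta_j$, and $B(K_j)=0$ otherwise. Note that $\|K_j\|^2\le F$. Put $\ell_j=\langle\eta_j,B(\cdot)\rangle$, and order the indices so that $y=\|\ell_1\|$ is the largest of the $\|\ell_j\|$.

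Apply Lemma 3(a) to the polar decomposition of $K_j$, with $Z=|K_j|$. Then $s_j=\int z\langle\eta_j,v\rangle d\mu$ and $\int|\langle\eta_j,v\rangle|d\mu\le\|\ell_j\|$. The Cauchy–Schwarz inequality gives
$$s_j^2\le y\int z^2d\mu=\frac y2\big(\|K_j\gamma\|^2+\|K_j^*g\|^2\big).$$
Summation and unitality show that $y\ge G>F$.

Now take $W$ from Lemma 3(b) for $\ell_1$. Put
$$\tau(M)=\ell_1(WM),\qquad\rho(M)=\tfrac12\big(\langle\gamma,M\gamma\rangle+\langle W^*g,MW^*g\rangle\big).$$
For self-adjoint $Z$, the function $\lambda=\langle\eta_1,v\rangle$ from Lemma 3(a) takes values in $[0,1]$ and has mean $y$. Hence $0\le\tau\le\rho$. The component of $B(WZ)$ orthogonal to $\eta_1$ satisfies
$$\|B(WZ)^\perp\|^2\le\Big(\int|z|\sqrt{1-\lambda^2}\,d\mu\Big)^2\le(1-y)\,(\rho+\tau)(Z^2).\tag{14}$$

Write $W^*K_j=Z_j+iZ_j'$ with self-adjoint $Z_j,Z_j'$, and let
$$R_j=Z_j^2+Z_j'^2=\tfrac12\big(K_j^*K_j+W^*K_jK_j^*W\big).$$
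Then $\sum_jR_j=1$, and $k=\tau(R_1)/y$ lies in $[0,F]$. One has $s_1^2=\tau(Z_1)^2+\tau(Z_1')^2\le y^2k$. For $j\ge2$, (14) gives $s_j^2\le2(1-y)(\rho+\tau)(R_j)$. Since $(\rho+\tau)(R_1)\ge2yk$,
$$G\le y^2k+2(1-y)(1+y-2yk).$$
The right side is affine in $k$. At $k=0$ it equals $2(1-y^2)\le2(1-F^2)\le F$. At $k=F$ it equals $F-(1-y)\big(F-2+y(5F-2)\big)$, which is at most $F$ because $5F^2-F-2>0$. This contradicts $G>F$.

For the second statement let $J_ju=e_j\times u$ on $\mathbb C^3$. Then $\sum_j|\langle g,J_j\gamma\rangle|^2\le1$ for unit vectors. For $1/2<a\le1$, the operators
$$J_1,\quad\sqrt a\,J_2,\quad\sqrt a\,J_3,\quad\sqrt{1-a}\,\Pi_{e_1},$$
each divided by $\sqrt{1+a}$, define a unital channel $\Phi_a$. It satisfies
$$(1+a)\langle g,\Phi_a(\Pi_\gamma)g\rangle=a\sum_j|\langle g,J_j\gamma\rangle|^2+(1-a)\big(|\langle g,J_1\gamma\rangle|^2+|g_1\gamma_1|^2\big)\le1,$$
with equality for $\gamma=e_2$ and $g=e_3$. Thus $F(\Phi_a)=1/(1+a)$. The channel $\Phi_1$ is that of Werner and Holevo [7].

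The choice $g=\gamma=\sqrt t\,e_1\otimes e_1+\sqrt{(1-t)/2}\,(e_2\otimes e_2+e_3\otimes e_3)$ gives
$$\frac{F(\Phi_a\otimes\Phi_1)}{F(\Phi_a)F(\Phi_1)}\ge(1-t)^2+4at(1-t).$$
This exceeds one for small $t>0$, while $F(\Phi_a)\to2/3$ as $a\to1/2$. ∎

## III. Conclusions

For a mixed unitary channel of fidelity at least $(\sqrt5-1)/2$, entangling the input with that of any other channel does not raise the fidelity. For uniform underspread scattering on rectangles and ellipses, the single-use pulse design problem therefore determines the optimal gain for any number of uses. With thresholds depending only on the exponent, the same holds for weighted $r$-norms of ambiguity functions with $r\ge2$ and for output $p$-norms with $p\ge2$. For output norms with $1<p<2$ no dimension-free threshold exists.

The best fidelity thresholds are not determined here. They lie in $[1/2,0.619]$ for mixed unitary channels and in $[2/3,0.781]$ for unital channels. The channels of Theorem 12 are not built from time–frequency shifts. Hence the range $p<2$ for the channels $\Phi_C$ remains open, as does the range $r<2$ for weighted ambiguity norms.
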